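# On the Limits of Delay-Optimal Scheduling under Per-Task Data Locality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a data center, the tasks of one job often need data held by different groups of servers, and the job ends only when every group has done its part. Sun, Koksal, and Shroff gave near delay-optimal policies for the maximum delay in such systems, but their guarantee for the average delay requires each job to stay within one group. We determine, up to a squared logarithm, what is lost without this requirement. Consider any system with $g$ groups and independent New-Better-than-Used task service times, where replications are allowed and the arrival times and job sizes are arbitrary. We prove that every policy that does not know future arrivals, even a centralized and randomized one, has in the worst case $\Omega(g/\log^2 g)$ times the mean average delay of the best policy that knows them. Running Fewest Unassigned Tasks first separately in each group achieves the factor $g$, up to an additive constant. If each job uses at most $\Delta$ groups, the best factor is $\Theta(\Delta)$ for $g\ge\Delta^{3/2}$, and it tends to $\Delta$ as $g\to\infty$. The lower bounds also hold for total flow time in online preemptive order scheduling, where they improve the $\Omega(\sqrt g)$ bound of Garg, Kumar, and Pandit.

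**Index Terms**—Queueing systems, replications, data locality, average delay, order scheduling, competitive ratio, lower bounds.

## I. Introduction

An interactive service answers a request by splitting it into many tasks and waiting for the last of them [2]. A task can usually run only on the servers that store its input [3]. One request is therefore present in several queues at once, and serving it early in one queue is useless if it is late in another.

Sun, Koksal, and Shroff [1] modeled such a system by $g$ disjoint server groups. Under *per-job* data locality constraints, all tasks of a job belong to one group. Under *per-task* constraints, they may belong to several groups. For the maximum delay and maximum lateness, they obtained near delay-optimal policies under per-task constraints [1, Theorem 11 and Corollary 5]. For the average delay, they proposed Fewest Unassigned Tasks first with Group-based Replication (FUT-GR) and proved it near delay-optimal under per-job constraints [1, Theorem 12]. These guarantees hold even against policies that know all future arrivals. They remarked that other metrics, beyond the two maxima, were hard to treat under per-task constraints [1, Section V-C].

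In this paper, we ask how good a guarantee for the average delay can be under per-task constraints. The groups do not communicate in FUT-GR, so one might expect a coordinated policy to do far better. We show that, in the worst case, coordination gains at most a factor $O(\log^2 g)$.

### A. Difficulty of Going Beyond $\sqrt g$

One scheduling decision already costs a factor of order $\sqrt g$. Give each group a private job with one unit of work. Then release $L$ short jobs that together bring one more unit to every group. One time unit later, each group still holds a unit of work, and further traffic can keep it there for a long time.

If the groups hold their private jobs, then $g$ jobs wait where $L$ would have sufficed. If a group holds the short jobs and is the only one that stays busy, then $L$ jobs wait where one would have sufficed. The two losses balance at $L=\sqrt g$.

We instead take $L$ constant, so that a good policy must hold the short jobs, and we repeat the step. Each repetition spreads the same work over $L$ times as many jobs. The obstacle is that after one step all groups hold the same jobs, and the policy cannot be pushed again. We therefore retain one group, empty the others, and rebuild them recursively. The recursion has depth $O(\log g)$, and the numbers of groups needed at its levels add rather than multiply.

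### B. Summary of Main Results

Our results hold for every system with independent New-Better-than-Used (NBU) service times, including heterogeneous servers and arbitrary cancellation overheads. They concern the worst case over all arrival times and job sizes. Suppose that each job uses at most $\Delta\le g$ groups.

- FUT-GR is within a factor $\Delta$ of the optimal mean average delay, up to an additive constant (Theorem 1).
- No non-anticipative policy achieves a factor below $\Delta/[2(1+\ln\Delta)^2]$, even when $\Delta=g$ (Theorem 2). This is the main result.
- With more groups, the logarithms disappear. The best factor is at least $\Delta/200$ if $g\ge\Delta^{3/2}$, and at least $\Delta-2\Delta^2/g$ if $g\ge2\Delta^2$ (Theorem 3).

### C. Organization of the Paper

Section II reviews earlier work, and Section III gives the model. The results are stated in Section IV, and Section V concludes. Appendix A presents the proof method, and the remaining appendices supply its details.

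## II. Related Work

### A. Systems Work

Dean and Barroso [2] describe how requests with a large fan-out suffer from slow servers, and how replications help. The Sparrow scheduler [3] supports both per-job and per-task placement constraints.

### B. Theoretical Work

Near delay optimality for batch jobs with NBU service times was developed in [1], [5]. Fork-join systems in which each job visits a subset of the servers were analyzed for Poisson arrivals in [6].

With one deterministic server per group, the model is essentially *order scheduling*, also called concurrent open shop. The closest earlier work is by Garg, Kumar, and Pandit [4]. They gave constant-competitive algorithms for the weighted completion time, and proved an $\Omega(\sqrt g)$ lower bound on the competitive ratio for the total flow time (total delay). This is the strongest earlier bound that we know. Completion time objectives have since been studied in more general models [7], [8], but those guarantees do not carry over to flow time.

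Some of our tools have precedents. Freezing a backlog with a stream of short jobs is standard in flow time lower bounds, e.g., [9]. Our auxiliary game resembles universal set cover [10] and semi-streaming set cover [11], whose optimal ratios for $g$ elements are $\sqrt g$ up to logarithmic factors. It differs in that the adversary may reset and reuse elements. Reuse of machines with a lexicographic measure of progress, as in Appendix E, is in the spirit of the load balancing lower bound of Azar, Broder, and Karlin [12].

## III. Model and Formulation

### A. System Model

We use the distributed model of [1]. There are $m$ servers, partitioned into $g$ nonempty groups. Job $i\in\{1,\ldots,n\}$ arrives at time $a_i\ge 0$ and brings $k_{ih}\ge0$ tasks that only group $h$ can execute. If $k_{ih}>0$, these tasks form a *sub-job*. The *fan-out* of a job is its number of sub-jobs, which is at least one. The job parameters are $\mathcal I=\{n,(a_i),(k_{ih})\}$, with $n$ finite.

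Service times are independent across servers and i.i.d. on each server. The service time $X_l$ of server $l$ has mean $1/\mu_l\in(0,\infty)$. Let $\mu_{\min}=\min_l\mu_l$, and let $r_h$ be the sum of $\mu_l$ over group $h$.

**Definition 1.** A non-negative random variable $X$ with $\bar F(x)=\Pr[X>x]$ is **NBU** if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.

Every $X_l$ is assumed to be NBU. Constant, exponential, and shifted exponential times are examples. An NBU variable has an exponentially bounded tail, and hence finite variance.

A task may be replicated on several servers of its group, and it is completed when one copy finishes. Only then may its other copies be cancelled. Cancellation overheads are non-negative, i.i.d. on each server, and independent across servers and of the service times.

### B. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive policies. Such a policy does not see service times in advance, and it stops a running copy only by a cancellation as above. It may randomize, observe all groups, and know all of $\mathcal I$ from the start. A policy is **non-anticipative** if its decisions up to any time use no information about the jobs that arrive later.

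A task is *unassigned* if it has arrived and no copy of it has started. We use the version of **FUT-GR** that never replicates. In each group, an idle server immediately takes an unassigned task, if there is one, from a sub-job with the smallest positive number of them.

### C. Delay Metrics

Let $C_i$ be the completion time of job $i$, and let $V_i\le C_i$ be the first time at which all of its tasks have started. Define
$$D_{\rm avg}(\boldsymbol C)=\frac1n\sum_{i=1}^n(C_i-a_i),\qquad D^*(\mathcal I)=\inf_{\pi\in\Pi}\mathbb E[D_{\rm avg}(\boldsymbol C(\pi))\mid\mathcal I].$$
A job is *waiting* while it has an unassigned task. Thus $nD_{\rm avg}(\boldsymbol V)$ is the time integral of the number of waiting jobs.

### D. Delay Optimality and Its Approximation

In [1], a policy $P$ is *near delay-optimal* for the average delay if $D_{\rm avg}(\boldsymbol V(P))$ is stochastically smaller than $D_{\rm avg}(\boldsymbol C(\pi))$ for all $\pi\in\Pi$ and all $\mathcal I$. We consider a weaker requirement.

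**Definition 2.** Let $1\le\Delta\le g$ be an integer. A policy $P$ is **$\rho$-competitive for fan-out $\Delta$** if there is a constant $\beta$ such that
$$\mathbb E[D_{\rm avg}(\boldsymbol V(P))\mid\mathcal I]\le\rho D^*(\mathcal I)+\beta \tag{1}$$
for every $\mathcal I$ whose jobs have fan-out at most $\Delta$.

The constant $\beta$ may depend on the system and the policy. A near delay-optimal policy is $1$-competitive. Since $V_i\le C_i$, a lower bound on $\rho$ remains valid when $\boldsymbol V$ is replaced by $\boldsymbol C$ in (1).

## IV. Average Delay under Per-Task Data Locality Constraints

### A. An Upper Bound

For a single group with NBU service times and any job parameters, Theorems 1 and 2 of [1] imply that the policy above satisfies
$$\mathbb E[D_{\rm avg}(\boldsymbol V)]\le D^*,\qquad \mathbb E[D_{\rm avg}(\boldsymbol C)]\le D^*+\frac{1+\ln m}{\mu_{\min}}. \tag{2}$$
The following benchmark is a direct consequence. Our lower bounds do not use (2).

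**Theorem 1.** *If the task service times are NBU, independent across servers, and i.i.d. on each server, then for every $\mathcal I$ with fan-out at most $\Delta$,*
$$\mathbb E[D_{\rm avg}(\boldsymbol V(\text{FUT-GR}))\mid\mathcal I]\le\Delta D^*(\mathcal I),$$
$$\mathbb E[D_{\rm avg}(\boldsymbol C(\text{FUT-GR}))\mid\mathcal I]\le\Delta D^*(\mathcal I)+\frac{\Delta(1+\ln m)}{\mu_{\min}}.$$

*Proof.* Define $V_{ih}$ and $C_{ih}$ for sub-jobs as for jobs. Any $\pi\in\Pi$ acts on group $h$ as a randomized single-group policy, with the other groups supplying independent randomness. By (2),
$$\mathbb E\sum_{i:k_{ih}>0}\big(V_{ih}(\text{FUT-GR})-a_i\big)\le\mathbb E\sum_{i:k_{ih}>0}\big(C_{ih}(\pi)-a_i\big).$$
Sum over $h$. Job $i$ contributes at least $V_i(\text{FUT-GR})-a_i$ on the left and at most $\Delta(C_i(\pi)-a_i)$ on the right. The second bound follows in the same way, since there are at most $\Delta n$ sub-jobs. ∎

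### B. Lower Bounds for All Non-anticipative Policies

**Theorem 2.** *Consider any system with $g$ groups whose task service times are NBU, independent across servers, and i.i.d. on each server. If a non-anticipative policy is $\rho$-competitive for fan-out $\Delta\le g$, then*
$$\rho\ge\max\left\{\frac{\Delta}{2(1+\ln\Delta)^2},\ \frac{1+\sqrt\Delta}{2}\right\}. \tag{3}$$
*In particular, if the fan-out is unrestricted, then $\rho\ge g/[2(1+\ln g)^2]$.*

*Proof.* See Appendix A. ∎

Theorems 1 and 2 show that the best factor for unrestricted fan-out is $g^{1-o(1)}$. This holds whatever the NBU distributions are, and however many servers are available for replications. The second term of (3) has the order already known from [4]. We include it because it exceeds one at $\Delta=2$, which gives the following.

**Corollary 1.** *In every such system with $g\ge2$, no non-anticipative policy is near delay-optimal for the average delay under per-task constraints, and none has an additive gap from $D^*(\mathcal I)$ that is bounded over all $\mathcal I$.*

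The per-job constraint in [1, Theorem 12] therefore cannot be removed, even by changing the policy.

### C. Jobs with Limited Fan-out

When the system is larger than its jobs, the bound of Theorem 1 is matched more closely.

**Theorem 3.** *Under the conditions of Theorem 2:*

*(a) if $g\ge\Delta\ln\Delta$, then $\rho\ge\Delta/[e(1+\ln\Delta)]$;*

*(b) if $g\ge\Delta^{3/2}$, then $\rho\ge\Delta/200$;*

*(c) if $g\ge2\Delta^2$, then $\rho\ge\Delta-2\Delta^2/g$.*

*Proof.* See Appendix A. ∎

Hence, for fixed $\Delta$ and $g\to\infty$, the factor achieved by FUT-GR is optimal, including its constant.

### D. Order Scheduling

In preemptive order scheduling, a job has at most one component on each of $g$ unit-speed machines. The component sizes are revealed on arrival, and the components may run in parallel. A job ends when all of its components end.

**Corollary 2.** *The bounds of Theorems 2 and 3 hold for the competitive ratio of every online algorithm for total flow time in preemptive order scheduling, including randomized algorithms against an oblivious adversary. In particular, the optimal ratio on $g$ machines lies between $g/[2(1+\ln g)^2]$ and $g$.*

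*Proof.* See Appendix A. ∎

## V. Conclusion

Under per-task data locality constraints and NBU service times, the worst-case factor lost in mean average delay by not knowing future arrivals is nearly linear in the fan-out. FUT-GR, which needs neither communication nor replications, has the best factor up to $O(\log^2\Delta)$. It has the best factor up to a constant when $g\ge\Delta^{3/2}$.

We have not closed the $\log^2 g$ gap for unrestricted fan-out. Also, our examples use large jobs and keep groups fully loaded for long periods. They give no lower bound for stationary arrivals at a fixed load below capacity.

## Appendix A: The Backlog Game Method

The proofs have three steps. We define a deterministic game, show that a competitive policy yields a good strategy in it, and construct adversaries against every strategy.

### A. Step 1: The Backlog Game

Each of the $g$ groups is *active* or *inactive*, and all start inactive. The player maintains *entries* $x_{\tau h}\in[0,1]$, initially zero. The entry $x_{\tau h}$ represents the work of batch $\tau$ left in group $h$. In round $t=1,2,\ldots$, the adversary makes one of two moves.

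- **Offer$(G,w)$**, where $G$ is a nonempty set of at most $\Delta$ groups and $w$ is a positive integer. This creates *batch* $t$, with $G_t=G$ and *weight* $w_t=w$, and sets $x_{th}=1$ for $h\in G$. Each $h\in G$ that was already active may then lower its entries, including the new one, by a total of at most $1$. The other groups of $G$ become active.
- **Clear$(Z)$**, where $Z$ is a possibly empty set of active groups. These groups become inactive, and their entries are set to zero.

No other entry changes. A *play* is a finite sequence of moves. A *strategy* specifies the entries after every play, in accordance with these rules.

The rules have a consequence that we use repeatedly.

**(T)** If a group lowers its old entries by a total of $\delta$ during an offer, then its new entry is at least $\delta$.

Let $H_t$ be the set of groups in $G_t$ that have not been cleared since round $t$. For a set $H$ of groups, define
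$$\Phi(H)=\sum_\tau w_\tau\max_{h\in H}x_{\tau h},\qquad\Phi(\emptyset)=0.$$

**Definition 3.** A strategy is **$\rho$-safe** if, after every play, $\Phi(H_t)\le\rho w_t$ for every batch $t$.

Informally, $\Phi(H_t)$ counts the jobs that the player delays if only the groups of $H_t$ remain busy. A policy that foresaw this would have delayed batch $t$ alone.

### B. Step 2: From Policies to Strategies

**Proposition 1.** *If a non-anticipative policy is $\rho$-competitive for fan-out $\Delta$, then a $\rho$-safe strategy exists.*

*Proof.* See Appendix B. ∎

The entries of this strategy are limits of expectations. An adversary that reacts to them sees neither the service times nor the random choices of the policy.

### C. Step 3: Adversaries

In the next four propositions, we assume that a $\rho$-safe strategy exists. They are proven in Appendices C–F, respectively.

**Proposition 2.** *If $J$ and $b$ are positive integers with $b\le\Delta$ and $J(b-1)+1\le g$, then*
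$$\rho\ge\frac{b^{J/(J+1)}}{J+1}.$$

**Proposition 3.** *$\rho\ge(1+\sqrt\Delta)/2$. In particular, $\rho\ge1$.*

**Proposition 4.** *If $\theta$ is a positive integer with $4\theta^2\le\Delta$ and $20\theta^3\le g$, then $\rho\ge\theta^2/12$.*

**Proposition 5.** *If $q\ge\Delta$ is a prime with $\Delta q\le g$, then $\rho\ge\Delta(1-1/q)$.*

### D. Proofs of the Main Results

By Proposition 1, we may apply Propositions 2–5.

*Proof of Theorem 2.* Proposition 3 gives the second term of (3). For $\Delta\le7$, the first term is below $1$. For $\Delta\ge8$, take $J=\lfloor\frac12\ln\Delta\rfloor\ge1$ and $b=\lceil\Delta/J\rceil$. Then $b\le\Delta$, $J(b-1)+1\le\Delta\le g$, and $b^{1/(J+1)}\le e^2$. Proposition 2 yields
$$\rho\ge\frac{\Delta}{e^2J(J+1)}\ge\frac{4\Delta}{e^2\ln\Delta\,(2+\ln\Delta)}\ge\frac{\Delta}{2(1+\ln\Delta)^2}.\qquad∎$$

*Proof of Theorem 3.* (a) For $\Delta\le2$, the bound is below $1$. Otherwise, apply Proposition 2 with $b=\Delta$ and $J=\lfloor\ln\Delta\rfloor$, and use $\Delta^{1/(J+1)}\le e$.

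(b) For $\Delta\le200$, use $\rho\ge1$. Otherwise, let $\theta=\lfloor\sqrt\Delta/3\rfloor\ge\frac45\cdot\frac{\sqrt\Delta}{3}$. The conditions of Proposition 4 hold, and $\theta^2/12\ge\Delta/200$.

(c) By Bertrand's postulate, there is a prime $q$ with $g/(2\Delta)<q\le g/\Delta$. Then $q>\Delta$, and Proposition 5 applies. ∎

*Proof of Corollary 2.* In Appendix B, take $r_h=1$ and give a sub-job of length $\lambda$ the processing time $\lambda$. Read "started tasks" as processed work, "unassigned tasks" as remaining work, and $\boldsymbol V$ as $\boldsymbol C$. Lemma 1 then holds because the machines have unit speed. Lemma 2 holds because the intervals in its proof form a feasible schedule. The proof of Proposition 1 is otherwise unchanged, and the lower bounds follow as above.

For the upper bound, run Shortest Remaining Processing Time first on each machine. This minimizes the total flow time of the components on that machine [13]. Now sum over the machines as in Theorem 1. ∎

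## Appendix B: Proof of Proposition 1

We first show that replications cannot raise the throughput of group $h$ above $r_h$.

**Lemma 1.** *Under any $\pi\in\Pi$, the expected number of tasks of group $h$ whose first copy starts in a given interval $[u,u')$ is at most $r_h(u'-u)+m$.*

*Proof.* At most $m$ of these tasks are in service just before $u'$. Each of the others has a copy that starts and finishes in $[u,u')$.

Consider the $j$-th copy started on server $l$. Let $X$ be its service time, with tail $\bar F$, and let $A$ be the event that it starts in $[u,u')$. On $A$, let $Y$ be the time from its start until its cancellation or $u'$, whichever comes first, computed as if this copy never finished. By causality, $A$ and $Y$ are determined by the other random variables, so they are independent of $X$. The NBU property gives, for $y\ge0$,
$$\mathbb E\min\{X,y\}=\frac1{\mu_l}-\int_0^\infty\bar F(y+x)\,dx\ge\frac{1-\bar F(y)}{\mu_l}.$$
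Hence $\Pr[A,\,X\le Y]\le\mu_l\,\mathbb E[1_A\min\{X,Y\}]$.

On $A$, the copy runs for time $\min\{X,Y\}$ within $[u,u')$. These times sum over $j$ to at most $u'-u$. So the expected number of copies that server $l$ starts and finishes in the interval is at most $\mu_l(u'-u)$. Summing over the group proves the lemma. ∎

Next, we turn a play $\sigma$ with $T$ rounds into job parameters $\mathcal I_N(\sigma)$, where $N$ is a positive integer. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with the system and the play fixed.

*Slot* $t$ is the interval $[(t-1)N^4,tN^4)$. For $t\le T$, a group is *free* in slot $t$ if it is active before round $t$ and belongs to the set $G$ or $Z$ of that round. A sub-job of *length* $\lambda$ in group $h$ consists of $\lceil r_h\lambda\rceil$ tasks. The arrivals in slot $t\le T$ are as follows.

- If round $t$ is Offer$(G,w)$, then $wN$ *batch jobs* arrive at the start of the slot. Each has a sub-job of length $N^3/w$ in every group of $G$.
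- Each group that is not free receives $N^2$ *filler jobs*, spaced $N^2$ apart from the start of the slot. Each has a single sub-job, of length $N^2$, in that group.

The fan-out is at most $\Delta$, and $n=O(N^2)$.

A *timetable* assigns a slot $f(\tau,h)\ge\tau$ to every batch $\tau$ and every $h\in G_\tau$. This slot must be free for $h$ or equal to $T+1$, and different batches of the same group must receive different slots.

**Lemma 2.** *For every timetable,*
$$nD^*(\mathcal I_N(\sigma))\le N^5\sum_\tau w_\tau\max_{h\in G_\tau}f(\tau,h)+O(N^4).$$

*Proof.* Give each sub-job a time interval of its own length. The interval of a filler job begins at its arrival. The sub-jobs of batch $\tau$ in group $h$ receive consecutive intervals that fill slot $f(\tau,h)$. Within a group, the intervals are disjoint. If every sub-job ended with its interval, the total delay would obey the stated bound, with the filler jobs contributing $O(N^4)$.

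Divide each sub-job of length $\lambda$ in advance so that server $l$ of its group gets at most $\lceil\mu_l\lambda\rceil$ tasks. Each server processes its shares in the order of their intervals, without replications. It starts each share as early as possible, but not before its interval begins.

Server $l$ has $O(N^4)$ tasks in total. Let $M_l$ be the largest absolute partial sum of their centered service times. Doob's $L^2$ inequality gives $\mathbb EM_l=O(N^2)$.

Consider a share whose interval ends at $u'$. Among this share and the earlier ones on the same server, take the last that started exactly at the beginning $u$ of its interval. From $u$ until the given share is done, the server works without pause. The tasks involved are consecutive, and their total mean service time is at most $u'-u+n/\mu_l$. The share therefore ends by $u'+n/\mu_l+2M_l$.

Thus each job ends at most $\sum_l(n/\mu_l+2M_l)$ after its last interval. This adds $n\cdot O(N^2)=O(N^4)$ to the expected total delay. ∎

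Timetables always exist. Let $t_1<\cdots<t_k$ be the batches offered to a group during one of its active periods. Slots $t_2,\ldots,t_k$ are free for it.

- If the period ends with a clearing in round $t_{k+1}$, assign slot $t_{j+1}$ to batch $t_j$ for every $j$.
- Otherwise, choose *any* batch $t_i$ to be *kept*, and assign it slot $T+1$. Assign slot $t_{j+1}$ to batch $t_j$ for $j<i$, and slot $t_j$ to batch $t_j$ for $j>i$.

*Proof of Proposition 1.* Let $P$ be the given policy. By (1) and Lemma 2, on $\mathcal I_N(\sigma)$ every timetable gives
$$\mathbb E\int_0^\infty\#\{\text{jobs waiting at time }u\}\,du\le\rho N^5\sum_\tau w_\tau\max_{h\in G_\tau}f(\tau,h)+o(N^5). \tag{4}$$

Let $x^N_{\tau h}(\sigma)$ be the expected number of unassigned tasks of batch $\tau$ in group $h$ just before time $TN^4$, divided by $r_hN^4$. Since $P$ is non-anticipative, this expectation at time $TN^4$ is unchanged if $\sigma$ is extended by further rounds.

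These numbers are bounded in $N$, and there are countably many plays. By a diagonal argument, they all converge along one subsequence of $N$, to which we restrict attention. After $\sigma$, the strategy sets $x_{\tau h}=\lim x^N_{\tau h}(\sigma)$ if $h\in H_\tau$, and $x_{\tau h}=0$ otherwise.

*Step 1: The strategy obeys the rules.* A batch brings $(1+o(1))r_hN^4$ tasks to each of its groups $h$. So its entries start at $1$ and can only decrease. By Lemma 1, the entries of a group that is not being cleared decrease by a total of at most $1$ in one round. It remains to show that the total decrease $\delta$ in round $T$ is zero for a group $h$ that is not free in slot $T$.

Append Clear$(\emptyset)$ to $\sigma$, and let $u$ lie in slot $T+1$. Put $u_0=(T-1)N^4$. During $[u_0,u)$, at least $r_h(u-u_0)$ filler tasks arrive at $h$. In expectation, at most $r_h(u-u_0)+m$ tasks start there, and at least $(\delta-o(1))r_hN^4$ of them are batch tasks.

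Hence the expected number of unassigned filler tasks just before $u$ is at least $(\delta-o(1))r_hN^4$, uniformly in $u$. A filler job has $\lceil r_hN^2\rceil$ tasks, so the expected number of waiting jobs is at least $(\delta-o(1))N^2$. Integrating over slot $T+1$ gives $(\delta-o(1))N^6$. The right side of (4) is $O(N^5)$, so $\delta=0$.

*Step 2: The strategy is $\rho$-safe.* Fix a play $\sigma$ with $T$ rounds and a batch $t$ with $H=H_t\ne\emptyset$. Append $K\ge1$ rounds. The first clears all active groups outside $H$, and the others are Clear$(\emptyset)$.

In the timetable for the extended play, let every group of $H$ keep batch $t$. All other batches then use slots at most $T+1$, and batch $t$ uses slots at most $T+K+1$. With $W=\sum_\tau w_\tau$, the right side of (4) is at most
$$\rho N^5\,[Kw_t+(T+1)W]+o(N^5).$$

By Step 1, the entries of the groups in $H$ do not change in the appended rounds. The number of unassigned tasks of a batch only decreases with time. So throughout these $K$ slots, batch $\tau$ has in expectation at least $(x_{\tau h}-o(1))r_hN^4$ unassigned tasks in group $h\in H$.

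Each job of this batch has at most $\lceil r_hN^3/w_\tau\rceil$ tasks there. Hence, in expectation, at least $(x_{\tau h}-o(1))w_\tau N$ of its jobs are waiting. Maximize over $h\in H$ and sum over $\tau$. The left side of (4) is then at least $KN^5(\Phi(H)-o(1))$, and so
$$K\Phi(H)\le\rho\,[Kw_t+(T+1)W].$$
Letting $K\to\infty$ gives $\Phi(H)\le\rho w_t$. ∎

## Appendix C: Proof of Proposition 2

Fix a rational $L>0$. Choose $\omega_0$ so that $\omega_j=\omega_0L^j$ is a positive integer for $0\le j\le J$.

**Lemma 3.** *Let $0\le j\le J$. After any play, let $U$ be a set of $j(b-1)+1$ inactive groups. By moves that involve only groups of $U$, the adversary can reach a state in which:*

1. *exactly one group $h\in U$ is active;*
2. *some batch $s$ of weight $\omega_0$ has $H_s=\{h\}$;*
3. *some batch $\tau$ of weight $\omega_j$, created by these moves, has $x_{\tau h}\ge1-j\rho L/b$.*

*Proof.* For $j=0$, play Offer$(U,\omega_0)$.

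For $j\ge1$, apply the case $j-1$ a total of $b$ times. Before each application, at most $b-1$ groups of $U$ are active, so the required $(j-1)(b-1)+1$ inactive groups are available. We obtain distinct active groups $h_1,\ldots,h_b$ and batches $\tau_1,\ldots,\tau_b$ of weight $\omega_{j-1}$.

The batches are distinct because different applications created them. Later applications do not involve $h_i$, so at the end we still have
$$x_{\tau_ih_i}\ge1-(j-1)\rho L/b,\qquad i=1,\ldots,b.$$

Now play Offer$(\{h_1,\ldots,h_b\},\omega_j)$, creating a batch $t$. Let $x'$ denote the entries after this round. Since the $\tau_i$ are distinct, safety for batch $t$ gives
$$\omega_{j-1}\sum_{i=1}^bx'_{\tau_ih_i}\le\Phi(H_t)\le\rho\,\omega_j.$$
Hence $x'_{\tau_ih_i}\le\rho L/b$ for some $i$. By (T),
$$x'_{th_i}\ge x_{\tau_ih_i}-x'_{\tau_ih_i}\ge1-j\rho L/b.$$
Clear the other $b-1$ groups. Properties 1 and 3 hold with $h=h_i$ and $\tau=t$. Property 2 is inherited from the application that produced $h_i$. ∎

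*Proof of Proposition 2.* Apply Lemma 3 with $j=J$. Safety for batch $s$ gives
$$\omega_J(1-J\rho L/b)\le\Phi(\{h\})\le\rho\,\omega_0,$$
that is, $1\le\rho\,(L^{-J}+JL/b)$. Let $L$ tend to $b^{1/(J+1)}$. The factor in parentheses tends to $(J+1)\,b^{-J/(J+1)}$. ∎

## Appendix D: Proof of Proposition 3

Let $G$ be a set of $\Delta$ groups. Play Offer$(\{h\},w)$ for each $h\in G$, and then Offer$(G,Lw)$, where $w$ and $Lw$ are positive integers.

Let $h$ be the group with the smallest entry on its private batch, and call this entry $x$. By (T), its entry on the last batch is at least $1-x$. Safety for the private batch of $h$ and for the last batch gives, respectively,
$$x+L(1-x)\le\rho,\qquad \Delta x/L+(1-x)\le\rho.$$
Adding them yields $2\rho\ge1+\min\{L,\Delta/L\}$. Let $L\to\sqrt\Delta$. ∎

## Appendix E: Proof of Proposition 4

All weights in this proof are $1$. Suppose that $\rho<\theta^2/12$.

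*Step 1: Building a block.* Arrange $16\theta^3$ inactive groups in a $4\theta\times4\theta$ array of cells, with $\theta$ groups per cell. Call the rows and columns *lines*. Each line has $4\theta^2\le\Delta$ groups. Offer every row, and then every column. By (T), the two entries of each group sum to at least $1$.

For a line $B$ and $h\in B$, the *cross entry* of $h$ is its entry on the other line through $h$. Summed over all $8\theta$ lines, the cross entries total at least $16\theta^3$. So the cross entries of some line $B$ sum to at least $2\theta^2$. Clear the rest of the array, and call $B$ a *block*. Until it is cleared, safety for the batch offered to $B$ gives
$$\Phi(B)\le\rho. \tag{5}$$

*Step 2: Choosing a probe.* Call a batch *narrow* for $B$ if it is offered to at most $\theta$ groups of $B$. The cross entries lie on narrow batches, and every later batch will be narrow for $B$. By (T), the sum of the narrow entries of a group never falls below its initial cross entry.

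Each initial cross entry is at most $1$. So if $B'\subseteq B$ omits at most $\theta^2$ groups, the narrow entries of $B'$ always sum to at least $\theta^2$.

Let $Q$ be a uniformly random $\theta$-element subset of $B'$. For a narrow batch $\tau$ and $h\in B'\cap G_\tau$,
$$\Pr[Q\cap G_\tau=\{h\}]\ge\frac{\theta}{|B'|}\left(1-\frac{(\theta-1)^2}{|B'|-1}\right)\ge\frac1{6\theta},$$
because $3\theta^2\le|B'|\le4\theta^2$. For fixed $\tau$, these events are disjoint. Hence $\mathbb E\Phi(Q)\ge\theta/6$. So at any time we can choose a $\theta$-element set $Q\subseteq B'$ with $\Phi(Q)\ge\theta/6$. Call it a *probe*.

*Step 3: The iteration.* We maintain disjoint blocks $B_1,\ldots,B_\theta$, built in this order. Block $j$ has $R_j$ *retired* groups, initially none. It also has a probe $Q_j$ of non-retired groups, first chosen right after the block is built.

The *window* $\mathcal W_j$ consists of the rounds from the start of the block's construction until the latest choice of $Q_j$. Define
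$$\Phi_j=\sum_{\tau\in\mathcal W_j}\max_{h\in Q_j}x_{\tau h}.$$
When $Q_j$ is chosen, all of its nonzero entries lie in $\mathcal W_j$, so $\Phi_j\ge\theta/6$ at that time. We keep the invariant that each window ends before the next begins.

Offer $Q_1\cup\cdots\cup Q_\theta$, which has $\theta^2$ groups and is narrow for every block. The windows are disjoint, so safety gives $\sum_j\Phi_j\le\rho<\theta^2/12$. Choose $j$ with $\Phi_j<\theta/12$.

Since $Q_j$ was chosen, $\Phi_j$ has dropped by more than $\theta/12$. The drop of a maximum is at most the sum of the drops of its terms. Hence some $h\in Q_j$ has lowered its entries in $\mathcal W_j$ by more than $1/12$ in total. By (T), its entries on the batches created after $\mathcal W_j$ sum to more than $1/12$.

Retire $h$. It remains active but receives no further offers, so its entries stay fixed as long as the block exists. If now $R_j=\theta^2$, stop. Otherwise:

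1. Clear blocks $j+1,\ldots,\theta$.
2. Choose a new probe $Q_j$, which extends $\mathcal W_j$ to the present round.
3. Build new blocks $j+1,\ldots,\theta$, and repeat the iteration.

The invariant is preserved. At most $4\theta^2(\theta-1)+16\theta^3\le20\theta^3$ groups are in use at any time.

*Step 4: The contradiction.* Each iteration increases $(R_1,\ldots,R_\theta)\in\{0,\ldots,\theta^2\}^\theta$ lexicographically. So the process stops with some $R_j=\theta^2$.

Each retired group of $B_j$ has entries summing to more than $1/12$ on the batches created between the preceding choice of $Q_j$ and its retirement. These sets of batches are disjoint. Hence $\Phi(B_j)>\theta^2/12>\rho$, which contradicts (5). ∎

## Appendix F: Proof of Proposition 5

Identify $\Delta q$ groups with $\{0,\ldots,\Delta-1\}\times\mathbb Z_q$. For every $(\alpha,\gamma)\in\mathbb Z_q^2$, offer the line $\{(i,\alpha i+\gamma):0\le i<\Delta\}$ with weight $1$. Each group lies on $q$ of these $q^2$ lines. Since $q\ge\Delta$ is prime, two lines with different parameters share at most one group. Safety therefore gives, for each line $\ell$,
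$$\rho\ge\Phi(\ell)\ge\sum_{h\in\ell}\ \sum_{\ell'\ni h,\ \ell'\ne\ell}x_{\ell'h}.$$
Sum over $\ell$. Every entry is counted $q-1$ times, and by (T) the entries of each group sum to at least $1$. Thus $q^2\rho\ge(q-1)\Delta q$. ∎
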